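# The exact temperature exponent of differentially private contrastive learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive models can be trained with differential privacy by clipping the gradient of every pairwise similarity, as in the Logit-DP algorithm of Kong, Muñoz Medina and Ribero. Its sensitivity does not grow with the batch size, but at temperature $\tau$ the known bound contains a factor $e^{2/\tau}$. We show that the correct factor is $e^{1/(4\tau)}$ when anchors and keys play symmetric roles. This covers the SimCLR loss and the canonical contrastive loss on identically distributed augmentations. For $\tau\le1/14$ we determine the sensitivity exactly. A tail bound lets the unmodified algorithm use the smaller exponent with a single draw of the augmentations. We then prove that no private algorithm can do better, either for gradient estimation or for convex optimization. The minimax error scales as $e^{1/(4\tau)}$ with symmetric roles and as $e^{2/\tau}$ with fixed roles.

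## 1 Introduction

Many embedding models are pre-trained by asking each input, the *anchor*, to identify its partner among a batch of *keys*. The prediction is a softmax of cosine similarities divided by a temperature $\tau$. Small temperatures such as $0.1$ (Chen et al., 2020) and $0.07$ (He et al., 2020) are standard.

These objectives are awkward for DP-SGD (Abadi et al., 2016), because one record appears in the softmax of every other record. Kong et al. (2025) showed that its influence stays bounded as the batch grows if each similarity gradient is clipped. They worked at $\tau=1$, where their constant is about $17$. At $\tau=0.07$ the same argument gives about $5\times10^{12}$, so at any feasible batch size the noise is effectively proportional to the batch size again.

That argument allows every anchor to lie near the new key and far from all old keys. This is impossible when anchors and keys come from the same population: many vectors close to one point must also be somewhat close to each other. We quantify this effect exactly. Our contributions are:

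- For the SimCLR loss and the augmentation-averaged canonical loss, we replace $e^{2/\tau}$ by $\max\{e^{1/(4\tau)},\,1+9/(4\tau)\}$. The resulting sensitivity is exact for $\tau\le1/14$. At $\tau=0.07$ the constant is below $74$.
- We prove a negative-binomial tail bound for the influence of one record. Logit-DP on random views is therefore private with exponentially less noise, and no other change.
- We prove matching lower bounds for all private algorithms. They also show that $e^{2/\tau}$ is optimal when the roles of anchor and key are fixed.

## 2 Preliminaries

*Notation.* Write $[n]=\{1,\dots,n\}$, $\beta=1/\tau$, and
$$h:=\max\{e^{\beta/4},\ 1+9\beta/4\}.$$
We always have $h\le4e^{\beta/4}$, and $h=e^{\beta/4}$ when $\beta\ge14$.

An encoder $\Phi_w$, with $w\in\mathcal W\subset\mathbb R^p$, maps inputs to unit vectors in $\mathbb R^d$. Its similarities $s_w(x,y)=\langle\Phi_w(x),\Phi_w(y)\rangle$ are assumed differentiable in $w$. For a clip norm $B>0$, let
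$$g(x,y)=\min\{1,B/\|\nabla s_w(x,y)\|\}\,\nabla s_w(x,y).$$

*Organization.* This section defines the losses and recalls the existing bound. Section 3 covers related work. Section 4 gives the sensitivity results and the algorithm, and Section 5 gives the lower bounds. The proofs are in Appendix A.

### 2.1 Differential privacy

Datasets are finite multisets. Two datasets are neighbors if one is the other plus one record. A mechanism $M$ is $(\epsilon,\delta)$-DP (Dwork et al., 2006) if
$$P(M(D)\in E)\le e^\epsilon P(M(D')\in E)+\delta$$
for all events $E$ and all neighbors $D,D'$, in either order.

### 2.2 Loss functions

**Definition 2.1 (Fixed roles).** For $X=\{(x_i,x_i')\}_{i=1}^n$, the canonical contrastive loss is
$$\mathcal L^{\rm fix}_X(w)=\sum_{i=1}^n\Big[\log\sum_{j=1}^ne^{\beta s_w(x_i,x_j')}-\beta s_w(x_i,x_i')\Big].$$

**Definition 2.2 (Random views).** Let each record be a distribution on pairs whose two marginals are equal. A *draw* $X$ from a dataset $D$ takes one pair from each record, independently. Set $\mathcal L_D^{\rm aug}=\mathbb E\,\mathcal L_X^{\rm fix}$.

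Two independent augmentations of an image, made by the same procedure, form such a record. So does an arbitrary fixed pair whose order is decided by a fair coin. The condition can thus be enforced by the algorithm and needs no assumption on the data.

**Definition 2.3 (Symmetric loss).** List the views of $n$ pairs as $y_1,\dots,y_{2n}$, and let $\bar\imath$ be the partner of $i$. The SimCLR (NT-Xent) loss is
$$\mathcal L_X^{\rm sym}(w)=\frac12\sum_{i=1}^{2n}\Big[\log\sum_{j\ne i}e^{\beta s_w(y_i,y_j)}-\beta s_w(y_i,y_{\bar\imath})\Big].$$

For $\star\in\{\rm fix,aug,sym\}$, the *clipped gradient* $\bar g^\star$ is obtained by expanding $\nabla\mathcal L^\star$ with the chain rule and replacing each $\nabla s_w(x,y)$ by $g(x,y)$. Let $\Delta^\star$ be the supremum of its $L_2$-sensitivity over all batch sizes, dimensions, encoders and parameters.

### 2.3 The worst-case ratio bound

We recall the argument of Kong et al. (2025), with a temperature inserted. If $P_{ij}$ are the softmax weights, row $i$ contributes
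$$\beta\Big[\sum_jP_{ij}\,g(x_i,x_j')-g(x_i,x_i')\Big]$$
to $\bar g_X^{\rm fix}$. Write $u_i=\Phi_w(x_i)$ and $u_i'=\Phi_w(x_i')$, and form $X^+$ by adding a pair whose key has embedding $v$.

Row $i$ now gives some weight $\pi_i$ to the new key and multiplies its other weights by $1-\pi_i$. Its contribution moves by at most $2\beta B\pi_i$. The new row has norm at most $2\beta B$. Hence
$$\|\bar g^{\rm fix}_{X^+}-\bar g^{\rm fix}_X\|\le2\beta B(1+H),\qquad H:=\sum_{i=1}^n\frac{e^{\beta\langle u_i,v\rangle}}{e^{\beta\langle u_i,v\rangle}+\sum_{j=1}^ne^{\beta\langle u_i,u_j'\rangle}}.\tag{1}$$
We call $H$ the *hub mass* of $v$. Since similarities lie in $[-1,1]$,
$$H\le\frac{ne^{2\beta}}{n+e^{2\beta}}\le e^{2\beta}.\tag{2}$$

> *How much of the factor $e^{2\beta}$ comes from this analysis, and how much must every private algorithm pay?*

## 3 Related work

The closest work is Kong et al. (2025). Pairwise clipping and the argument in Section 2.3 are theirs, and we know of no smaller published exponent for this gradient. Huang et al. (2023) clip the whole batch gradient, which also caps the signal. Li et al. (2026) restrict comparisons to small groups and clip each group. Their sensitivity is constant, but their convergence bound for the full objective has a residual term with a factor $e^{2/\tau}$. The same worst-case ratio appears in non-private analyses (Whiteley, 2026). Durmaz et al. (2026) obtain privacy from random cropping, by a different mechanism and for patch-level neighbors. Our guarantees protect whole records.

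Points that are near neighbors of many others are called hubs (Radovanović et al., 2010). Stone (1977) and Devroye and Wagner (1980) bound the weight that one point receives in local averaging, using covering constants exponential in the dimension. We borrow their device of exchanging a query with a sample point, but our bound is dimension-free. Bounding a kernel from below by a constant plus a positive semidefinite kernel is familiar from spherical codes (Delsarte et al., 1977). Our tail bound extends the sequential exposure argument of Karger et al. (1995) to softmax weights.

For decomposable convex losses, Bassily et al. (2014) established the rate $\sqrt p/(n\epsilon)$ up to logarithmic factors. Our lower bound uses the standard fingerprinting method (Bun et al., 2014; Dwork et al., 2015) and the group-privacy step of Steinke and Ullman (2016). Its new ingredient is an encoder that multiplies the influence of a record by the largest possible hub mass, up to a constant.

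## 4 Bounding the hub mass

We first bound the hub mass when anchors and keys are the same vectors. We then transfer the bound to anchors and keys that only share a distribution, and use it to calibrate the noise.

### 4.1 Exact gradient sensitivity

**Lemma 4.1.** *For unit vectors $v,u_1,\dots,u_n$ in any dimension,*
$$\sum_{i=1}^n\frac{e^{\beta\langle u_i,v\rangle}}{e^{\beta\langle u_i,v\rangle}+\sum_{j\ne i}e^{\beta\langle u_i,u_j\rangle}}\le h.$$

To see where $1/4$ comes from, give many vectors similarity $t$ to $v$ and make their remaining components orthogonal. Their mutual similarity is $t^2$, so the sum tends to $e^{\beta(t-t^2)}$. This is largest at $t=1/2$. For $\beta\ge14$, the lemma says that no configuration does better.

**Theorem 4.2.** *For every $\beta>0$ and $\star\in\{\rm aug,sym\}$,*
$$2\beta B(1+e^{\beta/4})\le\Delta^\star\le2\beta B(1+h).$$
*In particular, $\Delta^{\rm aug}=\Delta^{\rm sym}=2\beta B(1+e^{\beta/4})$ for $\beta\ge14$.*

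Training evaluates $\mathcal L^{\rm aug}$ through draws, and an unlucky draw can have a large hub mass. The next theorem controls this event. For $\lambda>0$, set
$$h_\lambda:=\min\Big\{4(h+\lambda),\ \big(h^{1/3}+(4\lambda)^{1/3}\big)^3\Big\}.$$

**Theorem 4.3.** *Fix a unit vector $v$. Let $(u_i,u_i')$, $i\in[n]$, be independent pairs of unit vectors, where $u_i$ and $u_i'$ have the same law for each $i$. Then $\mathbb EH\le h$. For $\theta\in(0,1)$ and $\nu>0$ with $\theta e^\nu<1$,*
$$\mathbb E\,e^{\theta\nu H}\le\Big(\frac{1-\theta}{1-\theta e^\nu}\Big)^h.\tag{3}$$
*Consequently, the average of $K$ independent such hub masses exceeds $h_\lambda$ with probability at most $e^{-K\lambda}$.*

For fixed $\lambda$, we have $h_\lambda=(1+o(1))e^{\beta/4}$ as $\beta\to\infty$. A single draw therefore achieves the sharp leading constant.

A term linear in $\lambda$ is necessary when $K=1$. Take $n\le e^{2\beta}$ records, each uniform on $\{(v,-v),(-v,v)\}$. With probability $2^{-n}$ all anchors equal $v$, and then $H\ge n/2$.

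### 4.2 Main algorithm

With $K=1$, the following is Logit-DP with Poisson sampling. Only the value of $C$ is new.

**Algorithm 1: Recalibrated Logit-DP**

*Input:* dataset, loss type $\star$, clip norm $B$, sampling rate $\alpha$, noise multiplier $\sigma$, step size $\eta$ and iteration count $T$. For aug, also $K\ge1$ and $\lambda>0$.

1. Set $C=2\beta B(1+h)$ for sym, $C=2\beta B(1+h_\lambda)$ for aug, and $C=2\beta B(1+e^{2\beta})$ for fix.
2. Repeat $T$ times:
   - Include each record in the batch independently with probability $\alpha$.
   - Compute the clipped gradient $\bar g$ of the batch. For aug, average $\bar g^{\rm fix}$ over $K$ fresh, independent draws.
   - Set $w\leftarrow w-\eta(\bar g+Y)$ with $Y\sim\mathcal N(0,\sigma^2C^2I_p)$, optionally projecting onto $\mathcal W$.

Let $P_0=\mathcal N(0,\sigma^2)$ and $P_1=(1-\alpha)P_0+\alpha\mathcal N(1,\sigma^2)$. This is the pair of distributions analyzed by standard DP-SGD accountants.

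**Corollary 4.4.** *Suppose that $P_0^{\otimes T}$ and $P_1^{\otimes T}$ satisfy the $(\epsilon,\delta)$ inequality in both directions. Then Algorithm 1 is $(\epsilon,\delta)$-DP for sym and fix, and $(\epsilon,\ \delta+Te^{\epsilon-K\lambda})$-DP for aug.*

### 4.3 Numerical comparison

The table gives rounded values of $C/(\beta B)$, to which the noise standard deviation is proportional.

| $\tau$ | 1 | 0.5 | 0.2 | 0.1 | 0.07 |
|---|---|---|---|---|---|
| Bound (2), all $n$ | 16.8 | 111 | $4.4\cdot10^4$ | $9.7\cdot10^8$ | $5.1\cdot10^{12}$ |
| Bound (2), $n=10^4$ | 16.8 | 111 | $1.4\cdot10^4$ | $2.0\cdot10^4$ | $2.0\cdot10^4$ |
| Symmetric loss | 8.5 | 13 | 26.5 | 49 | 73.1 |
| Random views, $K=1$, $\lambda=25$ | 228 | 246 | 300 | 390 | 487 |

With a single draw at high temperature, (2) remains the better bound.

Using the embedding dimension would gain little in typical settings. Let anchors and keys both consist of many copies of all vectors $\frac12v+\frac{\sqrt3}2f$, where $f$ ranges over the normalized sign vectors in $v^\perp\cong\mathbb R^{d-1}$. As the number of copies grows,
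$$H\to e^{\beta/4}\cosh\Big(\frac{3\beta}{4(d-1)}\Big)^{-(d-1)}\ge\exp\Big(\frac\beta4-\frac{9\beta^2}{32(d-1)}\Big).$$
For $d=128$ and $\tau=0.07$, this exceeds $0.6h$.

## 5 Lower bounds for all private algorithms

Theorem 4.2 leaves open whether another mechanism could avoid the exponential factor. We now rule this out.

Let $\mathcal W$ be the unit ball of $\mathbb R^p$. Call an encoder *$B$-Lipschitz* if all its similarity gradients have norm at most $B$ on $\mathcal W$. Call it *$B$-affine* if, in addition, all its similarities are affine in $w$. All three losses are convex for $B$-affine encoders. Define
$$\kappa^{\rm fix}=e^{2\beta},\qquad\kappa^{\rm aug}=\kappa^{\rm sym}=e^{\beta/4},\qquad R^\star=\beta B\min\Big\{1,\ \frac{\kappa^\star\sqrt{p\log(1/\delta)}}{n\epsilon}\Big\}.$$
On a dataset $D$ of size $n$, the *optimization error* of $\hat w\in\mathcal W$ and the *gradient error* of $\hat g\in\mathbb R^p$ are
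$$\frac1n\,\mathbb E\Big[\mathcal L_D^\star(\hat w)-\min_{\mathcal W}\mathcal L_D^\star\Big]\qquad\text{and}\qquad\frac1n\,\mathbb E\|\hat g-\nabla\mathcal L_D^\star(0)\|.$$

**Theorem 5.1.** *Let $\beta\ge1$, $n\ge2$, $0<\epsilon\le1$, $e^{-p/400}\le\delta\le(15n)^{-2}$ and $\star\in\{\rm fix,aug,sym\}$. The following hold with absolute implied constants.*

*(a) If $\beta B\le10^{-3}$, there is a $B$-affine encoder for which every $(\epsilon,\delta)$-DP algorithm has worst-case optimization error $\Omega(R^\star)$. The same holds for gradient error.*

*(b) If $\beta B\le10^{-3}$, both lower bounds also hold for a $B$-Lipschitz encoder of embedding dimension $O(\beta^2\log n)$.*

*(c) For every $B$, there are $(\epsilon,\delta)$-DP algorithms with gradient error $O(R^\star)$ for all $B$-Lipschitz encoders and optimization error $O(R^\star)$ for all $B$-affine encoders. Each is either Algorithm 1 or the constant output $0$.*

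Thus $R^\star$ is the minimax rate when $\beta B=O(1)$. For larger $B$, part (a) still applies with $10^{-3}/\beta$ in place of $B$. An affine similarity on the unit ball has gradient norm at most $1$, so the remaining gap for affine encoders is $O(\beta)$ and does not affect the exponent.

## 6 Concluding remarks

The worst-case cost of privacy in contrastive learning grows as $e^{2/\tau}$ when the two inputs have fixed roles, and as its eighth root when the roles are symmetric. Pairwise clipping attains the optimal exponent in both cases. For image–caption pairs, either random ordering or within-modality negatives gives the smaller exponent, although both change the objective.

We have not measured the effect on downstream accuracy. The exact sensitivity for $\tau>1/14$ also remains open; Theorem 4.2 determines it within a factor of $4$.

## A Proofs

### Proof of Lemma 4.1

We prove a stronger, truncated inequality, which is needed for Theorem 4.3. For $S\subseteq[n]$ and $i,j\in[n]$, define
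$$b_i=e^{\beta\langle u_i,v\rangle/2},\qquad\rho_{ij}=\min\Big\{1,\frac{e^{\beta\langle u_i,u_j\rangle}}{b_ib_j}\Big\},\qquad q_i(S)=\frac{b_i}{b_i+\sum_{j\in S\setminus\{i\}}\rho_{ij}b_j}.$$
The matrix $\rho$ is symmetric and $\rho_{ii}=1$. Since $\rho_{ij}b_ib_j\le e^{\beta\langle u_i,u_j\rangle}$,
$$\frac{e^{\beta\langle u_i,v\rangle}}{e^{\beta\langle u_i,v\rangle}+\sum_{j\in S\setminus\{i\}}e^{\beta\langle u_i,u_j\rangle}}\le q_i(S).\tag{4}$$
It therefore suffices to prove that, for every $S$,
$$Q:=\sum_{i\in S}q_i(S)\le h.\tag{5}$$

Put $z_i=u_i-v/2$. Then $\|z_i\|\le3/2$ and $\rho_{ij}=\min\{1,e^{\beta\langle z_i,z_j\rangle-\beta/4}\}$. We claim that
$$h\rho_{ij}\ge1+\beta\langle z_i,z_j\rangle\qquad\text{for all }i,j.$$
If $\rho_{ij}=1$, this follows from $h\ge1+9\beta/4$. Otherwise it follows from $h\ge e^{\beta/4}$ and $e^x\ge1+x$.

Write $q_i=q_i(S)$. For $i\in S$ we have $q_i\sum_{j\in S}\rho_{ij}b_j/b_i=1$. Multiply by $q_i$, sum over $i$, and symmetrize. The arithmetic–geometric mean inequality and the claim give
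$$Q=\sum_{i,j\in S}\frac{\rho_{ij}}2\Big(q_i^2\frac{b_j}{b_i}+q_j^2\frac{b_i}{b_j}\Big)\ge\sum_{i,j\in S}\rho_{ij}q_iq_j\ge\frac1h\Big(Q^2+\beta\Big\|\sum_{i\in S}q_iz_i\Big\|^2\Big)\ge\frac{Q^2}h.$$
This proves (5). ∎

### Proof of Theorem 4.3

For a unit vector $u$ and $S\subseteq[n]$, let
$$\pi(u,S)=\frac{e^{\beta\langle u,v\rangle}}{e^{\beta\langle u,v\rangle}+\sum_{j\in S}e^{\beta\langle u,u_j'\rangle}}.$$
This decreases as $S$ grows, and $H=\sum_i\pi(u_i,[n])$.

*Step 1: the mean.* By independence and equality of marginals,
$$\mathbb E\,\pi(u_i,[n])\le\mathbb E\,\pi(u_i,[n]\setminus\{i\})=\mathbb E\,\pi(u_i',[n]\setminus\{i\}).$$
Summing over $i$ and applying Lemma 4.1 to the keys gives $\mathbb EH\le h$.

*Step 2: reduction to one set of vectors.* Let $A$ contain each index with probability $\theta$, independently of the other indices and of the vectors. Put $S=[n]\setminus A$. By monotonicity,
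$$\theta H\le\mathbb E_A\sum_{i\in A}\pi(u_i,S).$$
For fixed $A$, replacing $u_i$ by $u_i'$ for all $i\in A$ does not change the joint law of these vectors and $(u_j')_{j\in S}$. Jensen's inequality and (4) therefore give
$$\mathbb Ee^{\theta\nu H}\le\mathbb E\exp\Big(\nu\sum_{i\in A}\pi(u_i',S)\Big)\le\mathbb E\exp\Big(\nu\sum_{i\in A}q_i(S)\Big),\tag{6}$$
where $b$, $\rho$ and $q$ are now built from the keys $u_1',\dots,u_n'$.

*Step 3: sequential exposure.* Condition on the keys. Define $\mu>0$ by
$$\theta e^\nu+(1-\theta)e^{-\mu}=1,\qquad\text{that is,}\qquad e^\mu=\frac{1-\theta}{1-\theta e^\nu}.$$
Let $\xi_i$ be exponential variables with rates $b_i$, independent of each other and of $A$. Call $i$ *free* if no $j\in S\setminus\{i\}$ satisfies $\xi_j<\rho_{ij}\xi_i$. The variable $\xi_j/\rho_{ij}$ is exponential with rate $\rho_{ij}b_j$, so
$$P(i\text{ is free}\mid A)=q_i(S).$$
Let $N_A$ and $N_S$ count the free indices in $A$ and in $S$.

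Condition on $\xi$, and reveal which indices belong to $A$ in increasing order of $\xi_i$. Because $\rho_{ij}\le1$, whether $i$ is free is known before its own membership is revealed. A free index multiplies $e^{\nu N_A-\mu N_S}$ by $e^\nu$ with probability $\theta$, and by $e^{-\mu}$ otherwise. Any other index multiplies it by $1$. Every factor has conditional mean one, so
$$\mathbb Ee^{\nu N_A-\mu N_S}=1.$$
Now apply Jensen's inequality over $\xi$ with $A$ fixed, and then use (5):
$$1\ge\mathbb E_A\exp\Big(\nu\sum_{i\in A}q_i(S)-\mu\sum_{i\in S}q_i(S)\Big)\ge e^{-\mu h}\,\mathbb E_A\exp\Big(\nu\sum_{i\in A}q_i(S)\Big).$$
Together with (6), this proves (3).

*Step 4: the tail.* By (3) and Markov's inequality, an average of $K$ independent hub masses exceeds $(\mu h+\lambda)/(\theta\nu)$ with probability at most $e^{-K\lambda}$.

For $\theta=1/3$ and $e^\nu=7/3$, we have $\mu=\log3$ and $\theta\nu>0.28$. The threshold is then at most $4(h+\lambda)$.

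Alternatively, take $1/\theta=2+(h/\lambda)^{1/3}$ and $e^{-\nu}=1-\theta$. Then $\nu\ge\theta$ and $e^\mu=1+\theta^2/(1-2\theta)$. The threshold is at most
$$\frac h{1-2\theta}+\frac\lambda{\theta^2}=h+3h^{2/3}\lambda^{1/3}+4h^{1/3}\lambda^{2/3}+4\lambda\le\big(h^{1/3}+(4\lambda)^{1/3}\big)^3.$$
The smaller of the two bounds is $h_\lambda$. ∎

### Proof of Theorem 4.2

*Upper bound.* For aug, condition on the pair drawn from the new record, take expectations in (1), and use $\mathbb EH\le h$.

For sym, let $v,v'$ be the two new embeddings. The weight that an old row gives to $v$ only increases if $v'$ is deleted from its denominator. By Lemma 4.1, the $2n$ old rows give total weight at most $h$ to $v$, and likewise to $v'$. As in Section 2.3, their contributions move by at most $4\beta Bh$ in total. The two new rows add at most $4\beta B$. The factor $1/2$ in the loss gives the bound.

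*Lower bound.* Take $n$ old pairs and one new pair, on $2n+2$ distinct inputs. For aug, order each pair by a fair coin. Fix $c\in(0,1)$. Let the vector $t$ equal $1/2$ on old inputs and $c$ on new ones, and put
$$G=tt^\top+\operatorname{diag}(1-t_x^2).$$
Let $E$ be symmetric with zero diagonal, with entries $+B$ between old and new inputs and $-B$ in all other off-diagonal positions. For scalar $w$ near $0$, the matrix $G+wE$ is positive definite with unit diagonal. The columns of its square root define an encoder whose similarity matrix is $G+wE$.

At $w=0$, the clipped gradient on the old records is zero. After the addition, an old row contributes $2\beta B$ times its weight on new inputs, and a new row contributes $2\beta B$ times its weight on old inputs. For sym, these contributions are halved.

The weight of a new row on old inputs tends to $1$ as $n\to\infty$. With $\gamma=e^{\beta(c/2-1/4)}$, the weight of an old row on new inputs is $\gamma/(\gamma+n)$ for aug and $2\gamma/(2\gamma+2n-1)$ for sym. In both cases the change in the gradient tends to $2\beta B(1+\gamma)$. Let $c\to1$. ∎

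### Proof of Corollary 4.4

Fix $D^+=D\cup\{z\}$. We define one randomized post-processing of a sequence $y_1,\dots,y_T\in\mathbb R$.

At step $t$, sample a batch from $D$. Draw any required views, both for the batch and for $z$. Let $\bar g$ and $\bar g^+$ be the resulting clipped gradients without and with $z$. Set $V=\bar g^+-\bar g$ if this has norm at most $C$, and $V=0$ otherwise. Update $w$ using
$$\bar g+y_tV+Y',\qquad Y'\sim\mathcal N\big(0,\sigma^2(C^2I-VV^\top)\big).$$

If $y\sim P_0^{\otimes T}$, this is exactly Algorithm 1 on $D$. If $y\sim P_1^{\otimes T}$, it can be coupled to agree with Algorithm 1 on $D^+$ until the first step with $\|\bar g^+-\bar g\|>C$.

For sym and fix there is no such step. For aug, condition on the past, the batch and the views of $z$. The other views are fresh, so (1) and Theorem 4.3 bound the probability by $e^{-K\lambda}$ at each step. The coupling therefore fails with probability at most $Te^{-K\lambda}$.

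Post-processing preserves the assumed inequalities. Changing one distribution by $Te^{-K\lambda}$ in total variation adds at most $e^\epsilon Te^{-K\lambda}$ to $\delta$. ∎

### Proof of Theorem 5.1

Write $L=\log(1/\delta)$, $\zeta=\beta B$, $\kappa=\kappa^\star$ and $\mathcal A=\{\pm p^{-1/2}\}^p$. We first give the standard fingerprinting argument in the form we need.

**Lemma A.1.** *There is an integer $m$ with*
$$\tfrac1{160}\min\{n,\sqrt{pL}/\epsilon\}\le m\le n/2$$
*for which the following holds. For $\mathbf a\in\mathcal A^m$ with average $\bar a$, let $D_{\mathbf a}$ consist of $n-m$ fixed records and records $z(a_1),\dots,z(a_m)$. Suppose that, for some $\Gamma>0$,*
$$\|\nabla\mathcal L_{D_{\mathbf a}}(w)+\Gamma\bar a\|\le\Gamma/16\qquad\text{for all }\mathbf a\text{ and all }w\in\mathcal W.\tag{7}$$
*Then every $(\epsilon,\delta)$-DP algorithm has worst-case optimization error at least $\Gamma/(8n)$ and worst-case gradient error at least $\Gamma/(16n)$.*

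*Proof.* Set
$$r=\Big\lfloor\tfrac12\min\{L/\epsilon,\,n\}\Big\rfloor,\qquad k=\Big\lfloor\min\Big\{\tfrac1{20}\sqrt{p/L},\ \tfrac n{2r}\Big\}\Big\rfloor,\qquad m=kr.$$
The hypotheses give $L\ge6$ and $p\ge400L$, so $r,k\ge1$. The bounds on $m$ follow from $x/2\le\lfloor x\rfloor\le x$ for $x\ge1$.

Draw $\omega$ uniformly from $[-1,1]^p$. Given $\omega$, draw $a^1,\dots,a^k\in\mathcal A$ independently, with independent coordinates and mean $\omega/\sqrt p$. Repeat each of them $r$ times to form $\mathbf a$. Then
$$\mathbb E\|\bar a\|\ge\mathbb E\|\omega\|/\sqrt p\ge\mathbb E\|\omega\|_1/p=1/2.$$

Let $\hat w\in\mathcal W$ be a private output. Put $F(\omega)=\mathbb E[\hat w\mid\omega]$ and $Z_j=\langle\hat w,a^j-\omega/\sqrt p\rangle$. Differentiating the product distribution gives
$$(1-\omega_l^2)\,\partial_lF_l(\omega)=\mathbb E\Big[\hat w_l\sum_j(\sqrt p\,a_l^j-\omega_l)\ \Big|\ \omega\Big].$$
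By integration by parts, the left side has mean $2\mathbb E[\omega_lF_l(\omega)]$. Summing over $l$ gives $\sum_j\mathbb EZ_j=2\mathbb E\langle\hat w,\omega/\sqrt p\rangle$. Hence
$$\mathbb E\langle\hat w,\bar a\rangle=\Big(\frac12+\frac1k\Big)\sum_j\mathbb EZ_j.$$

If the $r$ copies of $z(a^j)$ are removed, the output is independent of $a^j$ given $\omega$. Hoeffding's inequality, group privacy and $r\epsilon\le L/2$ give, for $t>0$,
$$P(Z_j>t)\le e^{r\epsilon}e^{-pt^2/2}+re^{r\epsilon}\delta\le e^{(L-pt^2)/2}+r\sqrt\delta.$$
Since $Z_j\le2$,
$$\mathbb EZ_j\le\int_0^\infty\min\{1,e^{(L-pt^2)/2}\}\,dt+2r\sqrt\delta\le\frac{\sqrt L+\sqrt{\pi/2}}{\sqrt p}+2r\sqrt\delta.$$
Thus $\sum_j\mathbb EZ_j\le2k\sqrt{L/p}+n\sqrt\delta\le\frac1{10}+\frac1{15}=\frac16$, and so $\mathbb E\langle\hat w,\bar a\rangle\le1/4$. If $w^*$ maximizes $\langle\bar a,\cdot\rangle$ on $\mathcal W$, we obtain
$$\mathbb E\langle\bar a,w^*-\hat w\rangle\ge1/4.\tag{8}$$

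Integrating (7) along a segment of length at most $2$ gives
$$\mathcal L_{D_{\mathbf a}}(\hat w)-\mathcal L_{D_{\mathbf a}}(w^*)\ge\Gamma\langle\bar a,w^*-\hat w\rangle-\Gamma/8.$$
With (8), this proves the first claim.

Given a private $\hat g$, let $\hat w$ minimize $\langle\hat g,\cdot\rangle$ on $\mathcal W$. Then
$$\Gamma\langle\bar a,w^*-\hat w\rangle\le\langle\hat g+\Gamma\bar a,w^*-\hat w\rangle\le2\|\hat g+\Gamma\bar a\|.$$
By (8), $\mathbb E\|\hat g+\Gamma\bar a\|\ge\Gamma/8$. The second claim follows from (7) at $w=0$. ∎

**The datasets.** The inputs are *hubs* $a\in\mathcal A$, *background inputs* $l\in[2n]$, and three symbols $+,-,\circ$. Put $N=n-m\ge n/2$.

- For fix, use $N$ copies of $(+,-)$, and let $z(a)=(\circ,a)$.
- For sym, use the pairs $(2i-1,2i)$ for $i\in[N]$, and let $z(a)=(a,a)$.
- For aug, use the records of sym, each ordered by a fair coin.

For aug it suffices to prove (7) for each draw, with $\Gamma$ independent of $\mathbf a$ and $w$, and then average over draws.

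Call a softmax entry *active* if it compares a hub with a background input or with $+$. No positive pair is active. In each construction below we choose *reference logits* that do not depend on $w$ or $\mathbf a$, treat all hubs alike, and differ from the true logits $\beta s_w$ by at most $\zeta$. Every true softmax weight is then within a factor $e^{\pm2\zeta}$ of its reference weight.

Let $W$ be the total reference weight of the active entries, halved for sym. Each hub record accounts for $W/m$ of it. We will check that, in every row of a fixed record, a hub has at least $\kappa/e$ times the reference weight of any non-hub key. Those rows alone then give
$$W\ge N\frac{m\kappa/e}{N+m\kappa/e}\ge\frac16\min\{n,m\kappa\}.\tag{9}$$
By Lemma A.1 and (9), the lower bounds follow once (7) holds with $\Gamma\ge\zeta W/5$.

**Part (a).** Take orthonormal vectors $e_0,e_1,e_2,f_1,\dots,f_{2n}$, all orthogonal to a copy of $\mathbb R^p$. Put $\tilde w=w+\sqrt{2-\|w\|^2}\,e_1$, so that $\|\tilde w\|^2=2$. Define the unit vectors
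$$\Phi_w(a)=\sqrt{1-B}\,e_0-\sqrt B\,a,\qquad\Phi_w(l)=\tfrac12e_0+\sqrt B\,\tilde w+\sqrt{\tfrac34-2B}\,f_l,$$
$$\Phi_w(+)=\sqrt{1-2B}\,e_0+\sqrt B\,\tilde w,\qquad\Phi_w(-)=-e_0,\qquad\Phi_w(\circ)=e_2.$$
The only similarities that depend on $w$ are
$$s_w(l,a)=\tfrac12\sqrt{1-B}-B\langle w,a\rangle,\qquad s_w(+,a)=\sqrt{(1-B)(1-2B)}-B\langle w,a\rangle.$$
The encoder is therefore $B$-affine. We also have
$$s_w(a,a')=1-B+B\langle a,a'\rangle,\qquad s_w(l,l')=\tfrac14+2B\ \ (l\ne l'),\qquad s_w(+,-)=-\sqrt{1-2B}.$$

Obtain the reference logits by deleting the terms $B\langle w,a\rangle$ and $B\langle a,a'\rangle$ from the similarities. Using $\sqrt{1-x}\ge1-x$, the weight ratio required for (9) is at least $e^{2\beta-5\zeta}$ for fix and $e^{\beta/4-5\zeta/2}$ otherwise. Both exceed $\kappa/e$.

The gradient equals $-\zeta\sum_j\gamma_ja_j$, where the true active weight $\gamma_j$ of hub record $j$ is within a factor $e^{\pm2\zeta}$ of $W/m$. Since $e^{2\zeta}-1\le1/16$, condition (7) holds with $\Gamma=\zeta W$.

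**Part (b).** Choose unit vectors $f_1,\dots,f_{2n}$ orthogonal to $e_0,e_1,e_2$, with $|\langle f_l,f_{l'}\rangle|\le1/\beta$ for $l\ne l'$. Random sign vectors, Hoeffding's inequality and a union bound show that dimension $O(\beta^2\log n)$ suffices. Put $\phi_0=\beta^{-1/2}$ and $\phi_a=\phi_0(1+\zeta\langle w,a\rangle/2)$. Define
$$\Phi_w(a)=\cos\phi_a\,e_0+\sin\phi_a\,e_1,\qquad\Phi_w(l)=\tfrac12e_0+\tfrac{\sqrt3}2f_l,\qquad\Phi_w(\pm)=\pm e_0,\qquad\Phi_w(\circ)=e_2.$$

An active logit equals $\beta t\cos\phi_a$, where $t=1$ for fix and $t=1/2$ otherwise. Its gradient is
$$-\tfrac12t\zeta\sqrt\beta\,\sin(\phi_a)\,a,$$
which has norm at most $\zeta$. A logit between two hubs equals $\beta\cos(\phi_a-\phi_{a'})$ and has gradient norm at most $\zeta^2$. The only other nonconstant similarity is $s_w(-,a)=-s_w(+,a)$, which never appears in the loss. The encoder is therefore $B$-Lipschitz.

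Use the logits at $w=0$ as the reference. Since $\cos\phi_0\ge1-1/(2\beta)$ and $s_w(l,l')\le\frac14+\frac3{4\beta}$, the weight ratio required for (9) is at least $\kappa/e$. Set
$$\Gamma=\tfrac12t\zeta\sqrt\beta\,\sin(\phi_0)\,W\ge\tfrac14\sin(1)\,\zeta W\ge\zeta W/5.$$

The sine is concave and increasing on $[0,\pi/2]$, so $\sin\phi_a/\sin\phi_0\in[1-\zeta/2,\,1+\zeta/2]$. The active entries therefore contribute $-\Gamma\bar a$, up to an error of norm at most
$$\big((1+\zeta/2)e^{2\zeta}-1\big)\Gamma\le3\zeta\Gamma.$$
All positive pairs have constant similarity. The entries between hubs contribute at most $m\zeta^2$, which is at most $30\zeta\Gamma$ because (9) gives $W\ge m/6$. As $33\zeta\le1/16$, condition (7) holds.

**Part (c).** For a $B$-Lipschitz encoder, clipping has no effect. With $\alpha=1$, the vector $\bar g$ in Algorithm 1 is an unbiased gradient of norm at most $2n\beta B$. In particular, the constant output $0$ has both errors at most $2\beta B$.

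Choose $\sigma=O(\sqrt{TL}/\epsilon)$ so that $T$ Gaussian releases of sensitivity one are $(\epsilon,\delta/2)$-DP. For aug, take $\lambda=1$ and $K=\lceil\log(2eT/\delta)\rceil$. Corollary 4.4 gives $(\epsilon,\delta)$-DP, and $C=O(\beta B\kappa)$ in all three cases.

With $T=1$, the noisy gradient at $0$ has gradient error $O(\sigma C\sqrt p/n)$ from the Gaussian noise. For aug there is also a sampling error of at most $2\beta B/\sqrt K$. Increasing $K$ to at least $n^2$ makes it at most $2\beta B/n$, without changing $C$ or weakening privacy. The total is $O\big(\beta B\kappa\sqrt{pL}/(n\epsilon)\big)$.

For optimization we use the standard guarantee for projected SGD (Nemirovski et al., 2009). Suppose a convex function on the unit ball has unbiased gradient estimates with second moment at most $M^2$. After $T$ steps from $0$ with step size $1/(M\sqrt T)$, the average iterate has expected excess value at most $M/\sqrt T$. Here $M^2=(2n\beta B)^2+p\sigma^2C^2$. Taking $T=n^2$ gives optimization error
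$$O\Big(\frac{\beta B}n+\frac{\beta B\kappa\sqrt{pL}}{n\epsilon}\Big)=O\Big(\frac{\beta B\kappa\sqrt{pL}}{n\epsilon}\Big).$$
For either task, the better of this algorithm and the constant output has error $O(R^\star)$. ∎
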